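# A Universal Parameter-Free Algorithm for Nonconvex Bilevel Optimization without the Uniform Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the uniform Polyak–Łojasiewicz (PŁ) condition, the best known first-order complexity of nonconvex bilevel optimization is $\widetilde O(\ell\kappa^4\epsilon^{-2})$, for tuned and adaptive methods alike. We propose the Universal Fully First-order Bilevel Approximation (UF²BA), which is given no problem constant and no target accuracy. It outputs an $\epsilon$-stationary point after $O(\ell\kappa^{7/2}\epsilon^{-2})$ queries, with no logarithmic factor. Uniform PŁ is not needed: it suffices that the lower level is PŁ and that the upper-level objective is constant on its solution set. The same algorithm adapts to the order of smoothness. It needs $O(\epsilon^{-1-1/\nu})$ queries when the derivatives are only $\nu$-Hölder, and $\widetilde O(\epsilon^{-7/4})$ queries when the hyperobjective has a Lipschitz Hessian. A stochastic variant adapts to unknown noise at both levels. The analysis combines a locally accelerated hypergradient tracker with a greedy rule that lets all parameter choices share one descent trajectory.

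## 1 Introduction

Bilevel optimization is a standard model for hyperparameter selection, meta-learning and reinforcement learning. It takes the form
$$\min_{x\in\mathbb R^{d_x}}\ \varphi(x):=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x):=\operatorname*{arg\,min}_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$
The hyperobjective $\varphi$ is usually nonconvex, so we look for approximately stationary points. One *query* returns the values and gradients of $f$ and $g$ at a point.

**Definition 1.1.** A point $x$ is $\epsilon$-stationary if $\|\nabla\varphi(x)\|\le\epsilon$.

Let $\ell$ be the largest smoothness constant and $\kappa$ the condition number; see (7). When $g(x,\cdot)$ is strongly convex, $\nabla\varphi$ can be approximated by implicit differentiation [6, 7] or from gradients alone [4]. The best known bound in that case is $\widetilde O(\kappa^{7/2}\epsilon^{-2})$, for a tuned method. Chen, Ji and Zhang [3] give this bound together with a lower bound $\Omega(\kappa^{5/2}\epsilon^{-2})$.

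Without strong convexity, the problem can be intractable [2]. A tractable class is defined by the *uniform PŁ condition*, which asks $g+\sigma f$ to be $\mu$-PŁ in $y$ for all small $\sigma\ge0$. For this class, Kwon et al. [5] obtained $\widetilde O(\epsilon^{-3})$, and Chen, Xu and Zhang [2] obtained $\widetilde O(\ell\kappa^4\epsilon^{-2})$. GALET [8] treats PŁ lower levels with second-order oracles. The factor $\sqrt\kappa$ between the two settings cannot be removed by a black-box change of inner solver, because PŁ minimization admits no acceleration in general [13]. Nor does nonconvex–PŁ minimax optimization when only the gradients are Lipschitz [14].

Adaptive methods for strongly convex lower levels appear in [9, 10]. In single-level optimization, grid search gives parameter-free methods at the price of logarithmic factors [11, 12].

The closest work is that of Shi, Du, Xiao, Yue and Jiang [1]. Their algorithm AF²BA attains $\widetilde O(\ell\kappa^4\epsilon^{-2})$ under uniform PŁ with adaptive stepsizes [1, Theorem 3.1 and Corollary 3.1]. That bound assumes initial curvature estimates of order $\ell$ and a prescribed horizon above a problem-dependent threshold. Weakening uniform PŁ and allowing noise are left open there. Table 1 compares the results.

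**Table 1.** Query complexities. "SC" means strongly convex, "u-PŁ" means uniform PŁ, and "c-PŁ" means the weaker Assumption 2.1(i)–(ii).

| Method | Setting | Adaptive | Queries |
|---|---|---|---|
| Accelerated F²BA [3] | SC | no | $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ |
| Prox-F²BA [5] | u-PŁ | no | $\widetilde O(\epsilon^{-3})$ |
| F²BA [2] | u-PŁ | no | $\widetilde O(\kappa^{4}\epsilon^{-2})$ |
| AF²BA [1] | u-PŁ | yes | $\widetilde O(\kappa^{4}\epsilon^{-2})$ |
| **Corollary 3.1** | c-PŁ | yes | $O(\kappa^{7/2}\epsilon^{-2})$ |
| **Theorem 3.1** | c-PŁ, $\nu$-Hölder | yes | $O(\kappa^{3/2+2/\nu}\epsilon^{-1-1/\nu})$ |
| **Theorem 3.2** | c-PŁ, $\nabla^2\varphi$ Lipschitz | yes | $\widetilde O(\epsilon^{-7/4})$ |
| F²BSA [2] | u-PŁ, noise in $f$ / in both | no | $\widetilde O(\kappa^{6}\epsilon^{-4})$ / $\widetilde O(\kappa^{12}\epsilon^{-6})$ |
| **Theorem 3.3** | c-PŁ, noise in $f$ / in both | yes | $\widetilde O(\kappa^{11/2}\epsilon^{-4})$ / $\widetilde O(\kappa^{23/2}\epsilon^{-6})$ |

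### 1.1 Contributions

(i) We improve the bounds of [1, 2] by a factor $\sqrt\kappa$ and remove their logarithm, under weaker assumptions and with no knowledge of any constant. Even for strongly convex lower levels, this removes the logarithm from the tuned bound of [3].

(ii) The algorithm is universal. Without modification, it covers Hölder-continuous $\nabla f$ and $\nabla^2g$, and it accelerates when $\nabla^2\varphi$ is Hölder. Searching over all its parameters costs only a constant factor and an additive lower-order term.

(iii) A variant adapts to unknown noise levels. For small $\epsilon$, it improves both tuned stochastic bounds of [2] by $\sqrt\kappa$. Unlike [2], it also uses noisy values of $f$.

Several ingredients come from earlier work. The Hessian structure at PŁ minimizers is known [2, 17], as is asymptotic local acceleration near them [15, 16]. Warm-started adjoint variables, singular adjoint systems and finite-difference Hessian products are used in [7], [8] and [18], respectively. Our inner recursion is related to [19], and our outer loop adapts the momentum methods of [20, 21, 22]. The selection rule resembles Minoux's lazy greedy method [23]. The stochastic variant uses median-of-means estimation [24] and a Lepski-type comparison [25].

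## 2 Preliminaries

### 2.1 Definitions and assumptions

**Definition 2.1.** A differentiable function $h$ is $\mu$-PŁ if it attains its minimum $h^*$ and $2\mu(h-h^*)\le\|\nabla h\|^2$ everywhere.

We write $w=(x,y)$.

**Assumption 2.1.** There are $\nu\in(0,1]$, $0<\mu\le L_g$, $l_f,L_f>0$ and $\rho_g\ge0$ such that:

(i) $g(x,\cdot)$ is $\mu$-PŁ for every $x$;

(ii) $f(x,\cdot)$ is constant on $Y^*(x)$ for every $x$;

(iii) $\|\nabla_yf\|\le l_f$ and $\|\nabla f(w)-\nabla f(w')\|\le L_f\|w-w'\|^\nu$;

(iv) $\|\nabla^2g\|\le L_g$ and $\|\nabla^2g(w)-\nabla^2g(w')\|\le\rho_g\|w-w'\|^\nu$.

**Assumption 2.2.** The initial point satisfies $\varphi(x_0)-\inf\varphi\le\Delta$ for some $\Delta\in(0,\infty)$.

Uniform PŁ with Lipschitz $f$ implies (ii), by [1, Lemma 4.3]. Hence the assumptions of [1] imply ours with $\nu=1$. The converse fails.

**Example 2.1.** Let $g=\frac12(y_1-x)^2$ and $f=\cos x+\sin(y_1-x)\sin y_2$. Both assumptions hold, with $\varphi(x)=\cos x$. For every $\sigma>0$, the point $y=(x,0)$ is a strict saddle of $g+\sigma f$, so that function is not PŁ.

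The next assumption is used only for the accelerated rate.

**Assumption 2.3.** For some $L_\varphi,\rho_\varphi>0$ and $\alpha\in(0,1]$, we have $\|\nabla^2\varphi\|\le L_\varphi$ and $\|\nabla^2\varphi(x)-\nabla^2\varphi(x')\|\le\rho_\varphi\|x-x'\|^\alpha$.

Throughout, $0<\epsilon\le\min\{1,l_f\}$, and
$$\kappa_g:=L_g/\mu,\qquad a:=l_f/\mu,\qquad M:=L_f+\rho_ga,$$
$$\Gamma:=\max\{2,\kappa_g,a,L_g,\mu^{-1},l_f,L_f,L_f^{-1},\rho_g,\operatorname{dist}(y_0,Y^*(x_0))\}.$$

### 2.2 Preliminary results

**Lemma 2.1** ([26, Theorem 2]). If $h$ is $\mu$-PŁ with Lipschitz gradient and minimizer set $X^*$, then
$$\mu\operatorname{dist}(u,X^*)\le\|\nabla h(u)\|,\qquad \tfrac\mu2\operatorname{dist}^2(u,X^*)\le h(u)-h^*.$$

For $v\in\mathbb R^{d_y}$, define
$$G(w,v):=\nabla f(w)+\nabla^2g(w)\binom0v,\qquad S(w):=\{v:G^y(w,v)=0\}.$$
Superscripts $x$ and $y$ denote the two blocks of a vector. The next lemma extends facts proved in [2] under uniform PŁ. Its proof is in Section 4.2.

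**Lemma 2.2.** Let Assumption 2.1 hold, let $w=(x,y)$ with $y\in Y^*(x)$, and put $H=\nabla^2_{yy}g(w)$.

(a) $\operatorname{dist}(y,Y^*(x'))\le\kappa_g\|x'-x\|$ for all $x'$.

(b) The spectrum of $H$ lies in $\{0\}\cup[\mu,L_g]$. If $y$ is a point of $Y^*(x)$ nearest to $z$, then $z-y\in\operatorname{range}H$.

(c) $S(w)$ is a translate of $\ker H$ and contains a point of $\operatorname{range}H$ of norm at most $a$. Moreover, $\operatorname{dist}(v,S(w))\le\|G^y(w,v)\|/\mu$ for all $v$.

(d) $\varphi$ is differentiable, $\nabla\varphi(x)=G^x(w,v)$ for every $v\in S(w)$, and
$$|\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle|\le2M(\kappa_g\|x'-x\|)^{1+\nu}.$$

## 3 Universal Algorithm for Nonconvex Bilevel Optimization

We describe the method for a query budget $N\ge2$; Remark 3.1 removes this input. Put $n=\lceil\log_2N\rceil$ and $\mathcal G=\{2^j:j\in\mathbb Z,\ |j|\le n^2\}$. Let $\Theta$ be the set of *configurations* $\theta=(L,K,r,p,m,J,\eta,\delta)$ with
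$$L,r,\eta,\delta\in\mathcal G,\qquad K,J\in\mathcal G\cap\mathbb N,\qquad p,m\in\{1,\dots,n^2\}.$$
Thus $|\Theta|$ is polylogarithmic in $N$.

The method calls two routines, defined in Section 3.3. Trial runs one configuration for a fixed number of queries. Audit returns an approximate lower-level solution $y$ and estimates $V\approx\varphi(x)$ and $W\approx\|\nabla\varphi(x)\|$.

> **Algorithm 1: UF²BA$(x_0,y_0,N)$**
>
> 1. Set $T=2|\Theta|$, $Q=\lfloor N/(2T)\rfloor$, and $\operatorname{score}(\theta)=+\infty$ for all $\theta\in\Theta$.
> 2. Set $x=x_0$ and $(y,V,W)=\operatorname{Audit}(x_0)$.
> 3. Repeat $T$ times:
>    - Choose a configuration $\theta$ of largest score.
>    - Compute $x^+=\operatorname{Trial}(\theta,x,y,Q)$ and $(y^+,V^+,W^+)=\operatorname{Audit}(x^+)$.
>    - Set $\operatorname{score}(\theta)=V-V^+$. If $V^+<V$, set $(x,y,V)=(x^+,y^+,V^+)$.
> 4. Output an audited point whose estimate $W$ is smallest. If the budget runs out earlier, output $x_0$.

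Each configuration continues from the progress made by the others. This is why the size of $\Theta$ does not multiply the complexity.

**Remark 3.1.** Run Algorithm 1 with budgets $2,4,8,\dots$ and report the latest output. After $N\ge4$ queries, a run with budget at least $N/4$ has finished. All results below therefore hold, up to a factor $4$, for a method whose only input is $(x_0,y_0)$.

### 3.1 Approximate hypergradient

For $r>0$, we approximate $G$ with two queries:
$$\widehat G_r(x,y,v):=\nabla f(x,y)+\frac{\|v\|}{r}\Big[\nabla g\Big(x,y+\frac{rv}{\|v\|}\Big)-\nabla g(x,y)\Big].$$
The second term is zero when $v=0$. The following lemma is proved in Section 4.2.

**Lemma 3.1.** Let Assumption 2.1 hold, let $y^*\in Y^*(x)$, and put $E=(L_f+\rho_g\|v\|)(\|y-y^*\|+r)^\nu$. Then
$$\|\widehat G_r(x,y,v)-G((x,y^*),v)\|\le E,$$
$$\|\widehat G_r^x(x,y,v)-\nabla\varphi(x)\|\le\kappa_g\|\widehat G^y_r(x,y,v)\|+2\kappa_gE.$$

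### 3.2 Resolution of subproblems

We must solve $\nabla_yg(x,y)=0$ for $y$ and $\widehat G_r^y(x,y,v)=0$ for $v$. Near a solution, each is a perturbed and possibly singular linear system. We use one routine for both.

> **Algorithm 2: averaged leapfrog, $\operatorname{LF}(F,u_0)$, with parameters $L,K$**
>
> 1. Set $u_{-1}=u_0$.
> 2. For $j=0,\dots,K-2$, set $u_{j+1}=2u_j-u_{j-1}-F(u_j)/L$.
> 3. Return $K^{-1}\sum_{j=0}^{K-1}u_j$.

**Lemma 3.2.** Let $H$ be symmetric with spectrum in $\{0\}\cup[\mu,L]$, and let $16\sqrt{L/\mu}\le K\le32\sqrt{L/\mu}$. Suppose $u_0-u^*\in\operatorname{range}H$ and $\|u_0-u^*\|\le R$. Suppose also that every evaluation of $F$ at a point $u$ with $\|u-u^*\|\le2R$ satisfies
$$\|F(u)-H(u-u^*)\|\le2^{-12}\mu R.$$
Then $\|\operatorname{LF}(F,u_0)-u^*\|\le R/4$.

The proof is in Section 4.3. The next routine follows the solutions as $x$ moves. It resets $v$ periodically, because $v$ can drift along the kernel of the Hessian.

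> **Algorithm 3: $\operatorname{Track}(x)$, with parameters $L,K,r,p,m$**
>
> The pair $(y,v)$ and a counter $t$, initially $0$, persist between calls.
> 1. If $m$ divides $t$, set $v=0$ and $q=p$ (a *refresh*). Otherwise set $q=1$.
> 2. Repeat $q$ times: $y\leftarrow\operatorname{LF}(\nabla_yg(x,\cdot),y)$.
> 3. Repeat $q$ times: $v\leftarrow\operatorname{LF}(\widehat G^y_r(x,y,\cdot),v)$.
> 4. Increase $t$ by one and return $\widehat G^x_r(x,y,v)$.

Put $\bar r=(2^{-24}\epsilon/(\kappa_gM))^{1/\nu}$. We call $(L,K,r,p)$ *$\epsilon$-admissible* if
$$L_g\le L\le2L_g,\qquad16\le K\sqrt{\mu/L}\le32,\qquad\frac{\bar r}2\le r\le\bar r,\qquad2^7\le\frac{4^p\epsilon}{\kappa_gl_f}\le2^9.\tag{2}$$
For later use with noise, Propositions 3.1 and 3.2 allow arbitrary errors in each evaluation of $\nabla f$ and $\nabla g$, of norms at most
$$\zeta_f:=2^{-25}\epsilon/\kappa_g\qquad\text{and}\qquad\zeta_g:=\zeta_fr/a,\tag{3}$$
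respectively.

**Proposition 3.1.** Let Assumption 2.1 and (2) hold, and let $m\le p$. Suppose $\operatorname{dist}(y,Y^*(x))\le r$ at the first call of Track. Suppose consecutive arguments differ by at most $r/\kappa_g$, or by at most $(4^p-1)r/\kappa_g$ if $m=1$. Then every call satisfies
$$\|\operatorname{Track}(x)-\nabla\varphi(x)\|\le\epsilon/64,$$
and the first $t$ calls use at most $3Kp(2t/m+1)$ queries.

The proof is in Section 4.4. With $m=p$, the amortized cost of a hypergradient is $O(\sqrt{\kappa_g})$, independently of $\epsilon$.

### 3.3 Trials and audits

> **Algorithm 4: $\operatorname{Trial}(\theta,x,y,Q)$**
>
> Start a new tracker at $y$, put $\gamma=\eta/(J\delta)$, and repeat the following *epoch*. When the next query would exceed $Q$, stop and return the current $x$.
> 1. Set $x^0=x$ and $d^0=0$.
> 2. For $j=0,\dots,J-1$:
>    - Set $\hat g^j=\operatorname{Track}(x^j)$ and $d^{j+1}=d^j-\gamma\hat g^j$.
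>    - If $\|d^{j+1}\|\ge\eta$, set $x=x^j+\eta d^{j+1}/\|d^{j+1}\|$. The epoch is *complete*; start the next one.
>    - Otherwise set $x^{j+1}=x^j+d^{j+1}$.
> 3. If the loop ends without completing the epoch, return $J^{-1}\sum_{j<J}x^j$.

For $J=1$, this is normalized gradient descent.

**Proposition 3.2.** Let Assumption 2.1 and (2) hold. Suppose $\epsilon/8\le\delta\le\epsilon/4$, $\operatorname{dist}(y,Y^*(x))\le r$ and $Q\ge24KpJ$. Suppose further that one of the following holds:

(A) $J=1$, $m=p$ and $\kappa_g\eta\le r$.

(B) Assumption 2.3 holds, $m=1$, $\kappa_g\eta\le(4^p-1)r$, $\eta\le J\delta/(4L_\varphi)$ and $\rho_\varphi(J\eta)^{1+\alpha}\le\delta/2$.

Then the output $x^+$ of Trial satisfies
$$\|\nabla\varphi(x^+)\|\le\epsilon/2\qquad\text{or}\qquad\varphi(x^+)\le\varphi(x)-D,\tag{4}$$
where $D=Qm\eta\delta/(192Kp)$.

The proof is in Section 4.5. An audit must be accurate whichever configuration produced its argument, so it starts afresh from $y_0$.

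> **Algorithm 5: $\operatorname{Audit}(x)$**
>
> 1. Put $\tau=2^{-n^2}$ and $B=\lceil\sqrt N\rceil$.
> 2. For each $L\in\mathcal G$, compute a pair $(y,v)$ as follows. Take $B$ steps $y\leftarrow y-\nabla_yg(x,y)/L$ from $y_0$. Then take $B$ steps $v\leftarrow v-\widehat G^y_\tau(x,y,v)/L$ from $0$.
> 3. Among the pairs with $\|v\|\le N$, keep one with the smallest residual $\|\nabla_yg(x,y)\|+\|\widehat G^y_\tau(x,y,v)\|$. If there is none, use $(y_0,0)$.
> 4. Return $y$, $V=f(x,y)$ and $W=\|\widehat G^x_\tau(x,y,v)\|$.

**Proposition 3.3.** Let Assumption 2.1 hold and let $N\ge C_\nu(\kappa_g^3+\Gamma/\epsilon)$, where $C_\nu$ is sufficiently large and depends only on $\nu$. Then Algorithm 1 finishes within its budget, and every audit satisfies
$$\max\big\{\operatorname{dist}(y,Y^*(x)),\ |V-\varphi(x)|,\ \big|W-\|\nabla\varphi(x)\|\big|\big\}\le N^{8-\nu^2n}.\tag{5}$$

The proof is in Section 4.6.

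### 3.4 Convergence analysis of Algorithm 1

We now state the main result. Its proof is in Section 4.7.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and let $0<\epsilon\le\min\{1,l_f\}$. There is a constant $C_\nu$, depending only on $\nu$, such that the output of Algorithm 1 is $\epsilon$-stationary whenever
$$N\ge C_\nu\left(\frac{\kappa_g^{3/2+1/\nu}M^{1/\nu}\Delta}{\epsilon^{1+1/\nu}}+\kappa_g^3+\frac\Gamma\epsilon\right).\tag{6}$$

To compare with [1], use the normalization of that paper:
$$\ell:=\max\{1,l_f,L_f,L_g,\rho_g\},\qquad\kappa:=\ell/\mu.\tag{7}$$

**Corollary 3.1.** Let Assumptions 2.1 and 2.2 hold with $\nu=1$, $\Delta=O(1)$ and $\operatorname{dist}(y_0,Y^*(x_0))=O(1)$. This includes the setting of [1, Corollary 3.1]. For every $\epsilon\in(0,1]$, UF²BA outputs an $\epsilon$-stationary point within
$$O(\ell\kappa^{7/2}\epsilon^{-2})$$
queries.

For $\nu=1$, the dependence on $\epsilon$ matches the single-level lower bound of [27]. If also $\rho_g=0$, the leading term of (6) is $\kappa_g^{5/2}L_f\Delta\epsilon^{-2}$. This is the order of the lower bound in [3] for quadratic lower levels, although the class considered there does not bound $\nabla_yf$.

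The same algorithm is faster when $\varphi$ is smoother. The proof is in Section 4.8.

**Theorem 3.2.** Let Assumptions 2.1–2.3 hold with $\nu=1$. There are an absolute constant $C$ and a threshold $\epsilon_0>0$, depending only on $\Gamma,\Delta,L_\varphi,\rho_\varphi,\alpha$, with the following property. For $\epsilon\le\epsilon_0$, the output of Algorithm 1 is $\epsilon$-stationary whenever
$$N\ge C\sqrt{\kappa_gL_\varphi}\ \rho_\varphi^{\frac1{2+2\alpha}}\,\Delta\,\epsilon^{-\frac{4+3\alpha}{2+2\alpha}}\log\frac{\kappa_gl_f}\epsilon.$$

The exponent is the one obtained in [21] for single-level problems. It equals $7/4$ when $\alpha=1$.

Finally, consider a stochastic oracle. Each query returns fresh, independent, unbiased estimates of $f$, $\nabla f$ and $\nabla g$, with variances at most $\sigma_f^2$, $\sigma_f^2$ and $\sigma_g^2$. Section 4.9 defines a variant of Algorithm 1 with the same inputs and proves the following.

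**Theorem 3.3.** Let Assumptions 2.1 and 2.2 hold with $\nu=1$. There are an absolute constant $C$ and a threshold $\epsilon_0>0$, depending only on $\Gamma$, $\Delta$ and an upper bound on $\sigma_f,\sigma_g$, with the following property. For $\epsilon\le\epsilon_0$, the stochastic variant outputs an $\epsilon$-stationary point with probability at least $1-1/N$ whenever
$$\frac N{\log N}\ge C\,\frac{\kappa_g^{5/2}M\Delta}{\epsilon^2}\,\beta,\qquad\beta:=1+\frac{\sigma_f^2\kappa_g^2}{\epsilon^2}+\frac{\sigma_g^2\kappa_g^4M^2a^2}{\epsilon^4}.\tag{8}$$

In the notation (7), with $\Delta=O(1)$, this is
$$\widetilde O\big(\ell\kappa^{7/2}\epsilon^{-2}+\sigma_f^2\ell\kappa^{11/2}\epsilon^{-4}+\sigma_g^2\ell^3\kappa^{23/2}\epsilon^{-6}\big).$$
The exponent $6$ agrees with the lower bound of [28] for stochastic gradient oracles. Under strong convexity, tuned methods attain the smaller factor $\kappa^{11}$ in the last term [4].

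## 4 Theoretical Proofs

### 4.1 Preparatory lemmas

**Lemma 4.1.** Take $k$ gradient steps on $g(x,\cdot)$ from $y_0$, with stepsize $1/L\le1/L_g$ and gradient errors of norm at most $\zeta$. The last iterate satisfies
$$\operatorname{dist}(y_k,Y^*(x))\le\sqrt{\kappa_g}\,e^{-k\mu/(2L)}\operatorname{dist}(y_0,Y^*(x))+\zeta/\mu.$$

*Proof.* By smoothness, the change in $g$ in one step is at most $(\zeta^2-\|\nabla_yg\|^2)/(2L)$. By PŁ, the optimality gaps therefore satisfy $e_{j+1}\le(1-\mu/L)e_j+\zeta^2/(2L)$. Hence $e_k\le e^{-k\mu/L}e_0+\zeta^2/(2\mu)$. Now use Lemma 2.1 and $e_0\le\frac{L_g}2\operatorname{dist}^2(y_0,Y^*(x))$. ∎

**Lemma 4.2 (greedy selection).** Suppose Algorithm 1 finishes and every audit estimates $\varphi$ and $\|\nabla\varphi\|$ to within $\xi$. Suppose there are $\theta^*\in\Theta$ and $D>0$ such that every trial run with $\theta^*$ satisfies (4). If
$$\xi\le\tfrac14\min\{\epsilon,D\}\qquad\text{and}\qquad TD>8\Delta,$$
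then the output is $\epsilon$-stationary.

*Proof.* If some audited point is $\epsilon/2$-stationary, the output has gradient norm at most $\epsilon/2+2\xi\le\epsilon$. Suppose there is no such point.

By (4), the score of $\theta^*$ is then always at least $D-2\xi\ge D/2$. A configuration whose score falls below $D/2$ is therefore never chosen again. So at most $|\Theta|=T/2$ rounds produce a score below $D/2$. Every other round lowers $V$ by at least $D/2$, and no round raises it.

The total decrease of $V$ is at most $\Delta+2\xi$. Hence $TD/4\le\Delta+D/2$. Since $T\ge4$, this gives $TD\le8\Delta$, a contradiction. ∎

### 4.2 Proofs of Lemmas 2.2 and 3.1

*Proof of Lemma 2.2.* Part (a) follows from Lemma 2.1 and $\|\nabla_yg(x',y)\|\le L_g\|x'-x\|$.

Since $y$ is a minimizer, $H\succeq0$. Let $u$ be a unit eigenvector with eigenvalue $\lambda>0$. The PŁ inequality at $y+tu$ reads $\mu\lambda t^2\le\lambda^2t^2+o(t^2)$, so $\lambda\ge\mu$.

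Now let $u\in\ker H$. Then $\nabla_yg(x,y+tu)=o(t)$. By Lemma 2.1, there are points $y_t=y+tu+o(t)$ in $Y^*(x)$, for both signs of $t$. If $y$ is nearest to $z$, then $\|z-y_t\|\ge\|z-y\|$ forces $\langle z-y,u\rangle=0$. This proves (b).

Likewise, $f(x,y_t)=f(x,y)$ forces $\langle\nabla_yf(w),u\rangle=0$. Thus $\nabla_yf(w)\in\operatorname{range}H$ and $S(w)=-H^\dagger\nabla_yf(w)+\ker H$. Together with (b), this gives (c).

For (d), fix $v\in S(w)$. The function $f+\langle v,\nabla_yg\rangle$ has gradient $G(\cdot,v)$, which is $\nu$-Hölder with constant $L_f+\rho_g\|v\|$. It equals $\varphi(x')$ at every $w'=(x',y')$ with $y'\in Y^*(x')$. By (a), we can choose such a point with $\|w'-w\|\le\sqrt2\kappa_g\|x'-x\|$. Since $G^y(w,v)=0$, Taylor's formula gives
$$|\varphi(x')-\varphi(x)-\langle G^x(w,v),x'-x\rangle|\le2(L_f+\rho_g\|v\|)(\kappa_g\|x'-x\|)^{1+\nu}.$$
Hence $\nabla\varphi(x)=G^x(w,v)$. Choosing $\|v\|\le a$ gives the stated bound. ∎

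*Proof of Lemma 3.1.* For $v\ne0$, the finite-difference term equals
$$\int_0^1\nabla^2g\Big(x,y+\frac{trv}{\|v\|}\Big)\binom0v\,dt.$$
The first inequality follows from Hölder continuity. With $w^*=(x,y^*)$, Lemma 2.2(c)–(d) gives
$$\|G^x(w^*,v)-\nabla\varphi(x)\|\le L_g\operatorname{dist}(v,S(w^*))\le\kappa_g\|G^y(w^*,v)\|.\tag{9}$$
Replacing $G$ by $\widehat G_r$ at both ends costs at most $(1+\kappa_g)E\le2\kappa_gE$. ∎

### 4.3 Proof of Lemma 3.2

Put $e_j=u_j-u^*$ and $z_j=F(u_j)-He_j$. Then
$$e_{j+1}=(2I-H/L)e_j-e_{j-1}-z_j/L,\qquad e_{-1}=e_0.$$
For $\lambda\in[0,L]$, define $\vartheta\in[0,\pi/3]$ by $2\cos\vartheta=2-\lambda/L$. The solution of the recursion is
$$e_j=P_j(H)e_0-\frac1L\sum_{i<j}U_{j-i}(H)z_i,\qquad P_j(\lambda)=\frac{\cos((j+\frac12)\vartheta)}{\cos(\vartheta/2)},\quad U_k(\lambda)=\frac{\sin k\vartheta}{\sin\vartheta},$$
where $U_k(0)=k$. We have $|P_j|\le2/\sqrt3$ and $|U_k|\le k$.

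Let $j<K$, and suppose $\|e_i\|\le2R$ for all $i<j$. The term containing the $z_i$ then has norm at most
$$\frac{K^2}{2L}\,2^{-12}\mu R\le\frac R8.$$
Thus $\|e_j\|\le2R$. By induction, both bounds hold for every $j<K$.

For $\lambda\ge\mu$, we have $\sin\vartheta=\sqrt{\lambda/L}\cos(\vartheta/2)\ge\frac12\sqrt{\mu/L}$. Therefore
$$\Big|\frac1K\sum_{j<K}P_j(\lambda)\Big|=\frac{|\sin K\vartheta|}{K\sin\vartheta}\le\frac18.$$
Since $e_0\in\operatorname{range}H$, the average of the $e_j$ has norm at most $R/8+R/8$. ∎

### 4.4 Proof of Proposition 3.1

Put $s=4^{-p}a$. From (2), (3) and $\epsilon\le l_f$, we get $p\ge4$ and
$$L_gs\le\frac\epsilon{128},\qquad Mr^\nu\le2^{-15}\mu s,\qquad\zeta_f\le2^{-16}\mu s,\qquad\zeta_g\le2^{-25}\mu r.\tag{10}$$

*One update of $y$.* Suppose $\operatorname{dist}(y,Y^*(x))\le R$, where $4r\le R\le4^pr$. Let $y^*$ be a nearest minimizer and $H=\nabla^2_{yy}g(x,y^*)$. Since $\rho_g\le M/a$,
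$$\rho_gR^\nu\le(M/a)4^pr^\nu=Mr^\nu/s\le2^{-15}\mu.$$
On the ball of radius $2R$ around $y^*$, the evaluated gradient differs from $H(u-y^*)$ by at most $\rho_g(2R)^{1+\nu}+\zeta_g\le2^{-12}\mu R$. By Lemmas 2.2(b) and 3.2, the updated $y$ is within $R/4$ of $y^*$.

*One update of $v$.* Let $w^*=(x,y^*)$ with $y^*\in Y^*(x)$ and $\|y-y^*\|\le r$. Suppose $\|v\|\le2a$ and $\operatorname{dist}(v,S(w^*))\le R$, where $4s\le R\le a$. Let $v^*$ be the projection of $v$ onto $S(w^*)$, and let $H=\nabla^2_{yy}g(w^*)$. Then $v-v^*\in\operatorname{range}H$ and $G^y(w^*,u)=H(u-v^*)$.

Every $u$ within $2R$ of $v^*$ has $\|u\|\le5a$. For any $u$ with $\|u\|\le5a$, Lemma 3.1 and (10) show that the evaluated $\widehat G_r(x,y,u)$ differs from $G(w^*,u)$ by at most
$$10Mr^\nu+\zeta_f+10a\zeta_g/r=10Mr^\nu+11\zeta_f\le2^{-11}\mu s.\tag{11}$$
So Lemma 3.2 applies, and the updated $v$ is within $R/4$ of $v^*$.

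*The invariant.* We claim that after every call there is $w^*=(x,y^*)$, with $y^*\in Y^*(x)$, such that
$$\|y-y^*\|\le r,\qquad\operatorname{dist}(v,S(w^*))\le s,\qquad\|v\|\le\tfrac53a+3is.\tag{12}$$
Here $i<p$ counts the calls since the last refresh. Since $3p4^{-p}\le1/3$, the last bound implies $\|v\|\le2a$.

At a refresh, the hypotheses and Lemma 2.2(a) give $\operatorname{dist}(y,Y^*(x))\le4^pr$. Apply the $y$-update with $R=4^pr,4^{p-1}r,\dots,4r$. Then apply the $v$-update, starting from $v=0$, with $R=a,a/4,\dots,4s$. Each of these moves $v$ by at most $5R/4$, so $\|v\|\le5a/3$ throughout. This proves (12) with $i=0$.

Consider any other call, with new argument $x'$. Then $\operatorname{dist}(y,Y^*(x'))\le2r$. Let $\tilde y$ be a nearest minimizer and $\tilde w=(x',\tilde y)$. The $y$-update with $R=4r$ ends within $r$ of $\tilde y$. Also,
$$\|\tilde w-w^*\|\le\|x'-x\|+2r+r\le4r.$$
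Choose $v^*\in S(w^*)$ within $s$ of $v$. Then $\|v^*\|\le3a$, so
$$\|G^y(\tilde w,v^*)\|\le3M(4r)^\nu\le\mu s.$$
Lemma 2.2(c) gives $\operatorname{dist}(v,S(\tilde w))\le2s$. The $v$-update with $R=4s$ reduces this distance to at most $s$ and moves $v$ by at most $3s$. This proves (12) at $\tilde w$.

*Accuracy and cost.* By (9)–(12), the error of the returned vector is at most $L_gs+2^{-11}\mu s\le\epsilon/64$. A call uses at most $3Kq$ queries. Since $m\le p$, the first $t$ calls use at most $3K(t+p\lceil t/m\rceil)\le3Kp(2t/m+1)$. ∎

### 4.5 Proof of Proposition 3.2

Consecutive arguments of Track differ by at most $\eta$. Proposition 3.1 therefore gives $\|\hat g^j-\nabla\varphi(x^j)\|\le\delta/8$. We show that a complete epoch lowers $\varphi$ by at least $J\eta\delta/8$, and that a point returned in Step 3 is $\epsilon/2$-stationary.

*Case (A).* The epoch is complete exactly when $\|\hat g^0\|\ge\delta$. By Lemma 2.2(d), the change in $\varphi$ is then at most
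$$-\tfrac78\eta\delta+2\kappa_gMr^\nu\eta\le-\tfrac78\eta\delta+2^{-23}\epsilon\eta\le-\eta\delta/8.$$
Otherwise $\|\nabla\varphi(x^0)\|\le9\delta/8\le\epsilon/2$.

*Case (B).* Suppose the epoch is completed at index $k<J$. Write $d^{k+1}=\lambda e$ with $\|e\|=1$ and $\lambda\ge\eta$. Put $c=\langle d^k,e\rangle\in[-\eta,\eta]$.

For $1\le j\le k$, the step $d^j=x^j-x^{j-1}$ has norm below $\eta$. Let $\psi(t)=\langle\nabla\varphi(x^{j-1}+td^j),d^j\rangle$. The error of the trapezoidal rule for $\int_0^1\psi$ is $\int_0^1(\frac12-t)(\psi'(t)-\psi'(\frac12))\,dt$. Its absolute value is at most $\rho_\varphi\eta^{2+\alpha}/4\le\eta\delta/8$. Including the gradient errors,
$$\varphi(x^j)-\varphi(x^{j-1})\le\tfrac12\langle\hat g^{j-1}+\hat g^j,d^j\rangle+\eta\delta/4.$$
Since $\gamma(\hat g^{j-1}+\hat g^j)=d^{j-1}-d^{j+1}$ and $d^0=0$, the first terms on the right sum to $-c\lambda/(2\gamma)$.

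The last step is $\eta e$. The change in $\varphi$ along it is at most
$$\eta(c-\lambda)/\gamma+\eta\delta/8+L_\varphi\eta^2/2.$$
As $L_\varphi\eta^2/2\le J\eta\delta/8$, the change over the whole epoch is at most
$$\frac1\gamma\Big(\eta c-\lambda\big(\eta+\tfrac c2\big)\Big)+\frac38J\eta\delta.$$
The bracket decreases in $\lambda$, so it is at most $\eta c/2-\eta^2\le-\eta^2/2$. Since $\eta^2/\gamma=J\eta\delta$, the epoch lowers $\varphi$ by at least $J\eta\delta/8$.

If Step 3 is reached, then $\|d^J\|<\eta$, which means $\|J^{-1}\sum_{j<J}\hat g^j\|<\delta$. Every $x^j$ is within $J\eta$ of the returned average $\bar x$. Expand $\nabla\varphi(x^j)$ around $\bar x$ and average over $j$. The linear terms cancel, so
$$\|\nabla\varphi(\bar x)\|\le\delta+\delta/8+\rho_\varphi(J\eta)^{1+\alpha}\le2\delta\le\epsilon/2.$$

*Counting epochs.* Let $I=\lfloor Qm/(12KpJ)\rfloor$. Since $Q\ge24KpJ$, we have $I\ge Qm/(24KpJ)$. By Proposition 3.1, $I$ epochs cost at most $6KpIJ/m+3Kp\le Q$ queries. Hence either Step 3 is reached or at least $I$ epochs are completed. In the second case, $\varphi$ decreases by at least $IJ\eta\delta/8\ge D$. ∎

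### 4.6 Proof of Proposition 3.3

By enlarging $C_\nu$, we may assume that $N$ exceeds any given constant depending on $\nu$. We also have
$$\Gamma\le N/3,\qquad\kappa_g\le N^{1/3},\qquad M\le2N^2,\qquad a\ge\epsilon/L_g\ge1/N.$$
The trials use at most $N/2$ queries. The audits use $O(Tn^2\sqrt N)$ queries, which is at most $N/2$ for large $N$. So the algorithm finishes.

Each move of $x$ has length at most $2^{n^2}$ and costs at least one query. Every audited point is therefore within $N2^{n^2}$ of $x_0$. By Lemma 2.2(a),
$$\operatorname{dist}(y_0,Y^*(x))\le2N^22^{n^2}.\tag{13}$$

Consider the pair computed with $L\in\mathcal G\cap[L_g,2L_g]$. Since $B/\kappa_g\ge N^{1/6}$, Lemma 4.1 and (13) give $\|y-y^*\|\le\tau$ for some $y^*\in Y^*(x)$. Let $H=\nabla_{yy}^2g(x,y^*)$. Choose $v^*\in S(x,y^*)\cap\operatorname{range}H$ with $\|v^*\|\le a$.

While $\|v_j\|\le3a$, Lemma 3.1 gives
$$v_{j+1}-v^*=(I-H/L)(v_j-v^*)-z_j/L,\qquad\|z_j\|\le6M\tau^\nu.$$
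Since $\tau\le N^{-n}$, we have $6BM\tau^\nu/L\le a$ for large $N$. By induction, for all $j\le B$,
$$\|v_j-v^*\|\le ae^{-j/(2\kappa_g)}+6jM\tau^\nu/L\le2a.$$
Thus this pair has $\|v\|\le3a\le N$, and its residual is at most
$$L_g\tau+L_gae^{-B/(2\kappa_g)}+6(B+1)M\tau^\nu\le N^3\tau^\nu.$$

The selected pair has no larger residual. Lemma 2.1 gives $\operatorname{dist}(y,Y^*(x))\le N^4\tau^\nu$. Assumption 2.1(ii)–(iii) then gives $|V-\varphi(x)|\le N^5\tau^\nu$. Finally, Lemma 3.1 gives
$$\big|W-\|\nabla\varphi(x)\|\big|\le N^4\tau^\nu+4N^3(2N^4\tau^\nu)^\nu\le N^8\tau^{\nu^2}.$$
These three bounds imply (5). ∎

### 4.7 Proofs of Theorem 3.1 and Corollary 3.1

Choose $\theta^*$ as follows. Take $(L,K,r,p)$ to be $\epsilon$-admissible, and set
$$J=1,\qquad m=p,\qquad\frac r{2\kappa_g}\le\eta\le\frac r{\kappa_g},\qquad\frac\epsilon8\le\delta\le\frac\epsilon4.$$
Each of $L,K,r,\eta,\delta$ ranges over an interval whose endpoints have ratio $2$, so each can be a power of two. By (6), all five lie in $[N^{-c},N^c]$ for some $c=c(\nu)$, and $p=O(n)$. Hence $\theta^*\in\Theta$ when $C_\nu$ is large.

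We have $K\le46\sqrt{\kappa_g}\le46N^{1/6}$, and $T$ is polylogarithmic in $N$. For large $C_\nu$, it follows that $Q\ge N/(4T)\ge24Kp$. Put
$$D=\frac{Q\eta\delta}{192K}\ge\frac{\eta\delta}8\ge\frac{N^{-2c}}8.$$
The audit error $\xi=N^{8-\nu^2n}$ is then at most $\min\{r,\epsilon/4,D/4\}$, again for large $C_\nu$. In particular, every trial starts with $\operatorname{dist}(y,Y^*(x))\le r$. By Proposition 3.2(A), every trial with $\theta^*$ satisfies (4).

Finally, $\eta\ge\bar r/(4\kappa_g)$ gives
$$TD\ge\frac{N\eta\delta}{768K}>\frac{N\bar r\epsilon}{2^{21}\kappa_g^{3/2}}.$$
The right-hand side is at least $8\Delta$ once
$$N\ge2^{24(1+1/\nu)}\kappa_g^{3/2+1/\nu}M^{1/\nu}\Delta\,\epsilon^{-1-1/\nu}.$$
Lemma 4.2 now proves the theorem.

For the corollary, replace each of $l_f,L_f,L_g,\rho_g$ by its upper bound $\ell$. Then $\kappa_g=a=\kappa$, $M\le2\ell\kappa$ and $\Gamma=O(\ell+\kappa)$. Each term of (6) is $O(\ell\kappa^{7/2}\epsilon^{-2})$. ∎

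### 4.8 Proof of Theorem 3.2

Choose $L,K,r,p,\delta$ as in Section 4.7, and set $m=1$. Let $J$ be the largest power of two with
$$\rho_\varphi\big(J^2\delta/(4L_\varphi)\big)^{1+\alpha}\le\delta/2.$$
Up to absolute constants,
$$J\asymp L_\varphi^{1/2}\rho_\varphi^{-\frac1{2+2\alpha}}\epsilon^{-\frac\alpha{2+2\alpha}},$$
so $J\ge1$ for small $\epsilon$. Let $\eta$ be a power of two in $[J\delta/(8L_\varphi),J\delta/(4L_\varphi)]$. Then $\eta\to0$ as $\epsilon\to0$, whereas (2) gives $(4^p-1)r\ge2^{-19}l_f/M$. Condition (B) of Proposition 3.2 therefore holds for small $\epsilon$.

For small $\epsilon$, the hypothesis on $N$ implies $N\ge\epsilon^{-3/2}$. Hence Proposition 3.3 applies, and the chosen configuration belongs to $\Theta$. Since $KpJ=O(\epsilon^{-1/4}\log(1/\epsilon))$, we also have $Q\ge N/(4T)\ge24KpJ$.

Put $D=Q\eta\delta/(192Kp)\ge\eta\delta/8$. As before, the audit error is at most $\min\{r,\epsilon/4,D/4\}$. Moreover,
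$$TD\ge\frac{N\eta\delta}{768Kp}\ge\frac{c\,NJ\epsilon^2}{L_\varphi\sqrt{\kappa_g}\,\log(\kappa_gl_f/\epsilon)}$$
for an absolute constant $c>0$. This exceeds $8\Delta$ when $C$ is large, and Lemma 4.2 applies. ∎

### 4.9 Proof of Theorem 3.3

**The variant.** A *$b$-query* draws $16n$ batches of $b$ samples at one point. For each of $f$, $\nabla f$ and $\nabla g$, it returns the batch mean around which the smallest ball contains more than half of the batch means.

Add a component $b\in\mathcal G\cap\mathbb N$ to each configuration. A trial uses $b$-queries, so it can make $Q'=\lfloor Q/(16nb)\rfloor$ of them.

The audit is replaced as follows. Put $\Lambda=N^{1/200}$ and use $\lceil N^{4/5}\rceil$-queries. Define the *surrogate constants* $\mu'=1/\Lambda$ and $l_f'=L_f'=L_g'=\rho_g'=\Lambda$. For each level $j=0,\dots,n$:

1. Take $\lceil\Lambda^2n^3\rceil$ gradient steps on $g(x,\cdot)$ from $y_0$, with stepsize $1/\Lambda$.
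2. From the resulting point, call a new tracker once, with parameters that are $2^{-j}$-admissible for the surrogate constants.
3. Record its final point $y^{(j)}$, the norm $W_j$ of its output, and an estimate $V_j$ of $f(x,y^{(j)})$.

The audit returns $(V_i,W_i)$ for the largest $i$ such that
$$|V_i-V_j|\le2^{1-j}\quad\text{and}\quad|W_i-W_j|\le2^{1-j}\qquad\text{for all }j\le i.\tag{14}$$
It also returns all the points $y^{(j)}$. A trial with parameter $r=2^{-j}$ starts from $y^{(j)}$, or from $y^{(0)}$ if there is no such level.

**Sampling errors.** Consider a quantity with variance at most $\sigma^2$. By Chebyshev's inequality, a batch mean is within $2\sigma/\sqrt b$ of the true value with probability at least $3/4$. By Hoeffding's inequality, more than half of the batch means are this accurate with probability at least $1-e^{-2n}$.

In that event, the selected ball has radius at most $4\sigma/\sqrt b$ and contains an accurate mean. The returned estimate thus has error at most $6\sigma/\sqrt b$. There are at most $3N/(16n)$ estimates. By a union bound, all of them satisfy this bound with probability at least $1-1/N$. We work on that event.

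**Trials.** Below, $\lesssim$ hides constants that may depend on the same quantities as $\epsilon_0$. Decreasing $\epsilon_0$ makes $N$ as large as needed. From (8) and $\beta\lesssim\epsilon^{-4}$, we get
$$\beta\lesssim N^{2/3},\qquad\epsilon^{-1}\lesssim N^{1/2}.$$

Take $\theta^*$ from Section 4.7. Let $b$ be the least power of two that is at least $\max\{1,36\sigma_f^2/\zeta_f^2,36\sigma_g^2/\zeta_g^2\}$. Then $b=O(\beta)$ with an absolute constant, and $b$-queries meet the tolerances (3). For large $N$, this configuration lies in the grid and
$$Q'\ge N/(128Tnb)\ge N^{1/4}\ge24Kp.$$
With $D=Q'\eta\delta/(192K)$, condition (8) gives
$$TD\ge\frac{c\,N\epsilon^2}{n\beta\kappa_g^{5/2}M}>8\Delta,\tag{15}$$
where $c>0$ is absolute and $C$ is large.

**Audits.** The audits use $O(Tn^5\Lambda^2N^{4/5})$ samples, which is at most $N/2$ for large $N$. For large $N$ we also have $\Lambda\ge\Gamma$, so Assumption 2.1 holds with the surrogate constants.

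Let $\xi=2^{-k}$ be the largest power of two not exceeding $\min\{r,\epsilon/12,\Delta/(2T)\}$. Then $\xi\gtrsim\min\{\epsilon,1/T\}$, so $k\le n$. At level $j$, the tracking radius and the tolerances (3) are
$$r'\asymp2^{-j}\Lambda^{-5},\qquad\zeta_f'\asymp2^{-j}\Lambda^{-2},\qquad\zeta_g'\asymp4^{-j}\Lambda^{-9}.$$
For all $j\le k$, these tolerances are met by a batch size of order
$$1+\Lambda^{18}(\sigma_f^2\xi^{-2}+\sigma_g^2\xi^{-4})\lesssim N^{0.09}(\beta+T^4)=o(N^{4/5}).$$
The audit's batches are therefore large enough at these levels.

Fix $j\le k$. The bound (13) still holds. By Lemma 4.1, the gradient steps end within distance
$$2\Lambda N^22^{n^2}e^{-n^3/2}+\Lambda\zeta_g'\le r'$$
of $Y^*(x)$. Proposition 3.1 and (12) then give
$$\operatorname{dist}(y^{(j)},Y^*(x))\le r'\le2^{-j},\qquad\big|W_j-\|\nabla\varphi(x)\|\big|\le2^{-j}.$$
Also, $|V_j-\varphi(x)|\le\Lambda r'+\zeta_f'\le2^{-j}$.

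It follows that $i=k$ satisfies (14), so the selected index is at least $k$. Applying (14) with $j=k$ shows that the returned estimates have errors at most $3\xi$. By (15), $3\xi\le\frac14\min\{\epsilon,D\}$.

The radius $r$ of $\theta^*$ equals $2^{-j}$ for some $0\le j\le k$. Its trials therefore start within $r$ of $Y^*(x)$, and they satisfy (4) by Proposition 3.2(A). Lemma 4.2 completes the proof. ∎

## 5 Conclusion and Future Work

UF²BA finds an $\epsilon$-stationary point in $O(\ell\kappa^{7/2}\epsilon^{-2})$ first-order queries, without problem constants and without uniform PŁ. It also adapts to the order of smoothness and, after a modification, to the noise.

These are oracle-complexity results. The numerical constants, especially those caused by the size of $\Theta$, are far too large for direct use, and we make no empirical claim. We do not prove that the exponent $7/2$ is optimal. Natural next steps are a practical selection rule with few configurations, removal of the logarithms in Theorems 3.2 and 3.3, and a variant that needs no function values.

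## References

[1] X. Shi, Y. Du, R. Xiao, M.-C. Yue, R. Jiang. An adaptive algorithm for nonconvex bilevel optimization under the uniform Polyak–Łojasiewicz condition. arXiv:2512.24291.

[2] L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. COLT, 2024.

[3] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

[4] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. JMLR, 2025.

[5] J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. ICLR, 2024.

[6] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[7] K. Ji, J. Yang, Y. Liang. Bilevel optimization: convergence analysis and enhanced design. ICML, 2021.

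[8] Q. Xiao, S. Lu, T. Chen. A generalized alternating method for bilevel learning under the Polyak–Łojasiewicz condition. NeurIPS, 2023.

[9] Y. Yang, H. Ban, M. Huang, S. Ma, K. Ji. Tuning-free bilevel optimization: new algorithms and convergence analysis. arXiv:2410.05140.

[10] X. Gong, J. Hao, M. Liu. Adaptive algorithms with sharp convergence rates for stochastic hierarchical optimization. arXiv:2509.15399.

[11] A. Attia, T. Koren. How free is parameter-free stochastic optimization? arXiv:2402.03126.

[12] Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, P. Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888.

[13] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[14] S. Pan, J. Li. Lower bounds for nonconvex–PŁ minimax optimization. arXiv:2608.26799.

[15] S. Kassing, S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. arXiv:2410.16849.

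[16] Z. Feng, H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516.

[17] Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. Mathematical Programming, 2024.

[18] Y. Yang, P. Xiao, K. Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. NeurIPS, 2023.

[19] N. Flammarion, F. Bach. From averaging to acceleration, there is only a step-size. COLT, 2015.

[20] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. JMLR, 2023.

[21] N. Marumo, A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073.

[22] K. Okamura, N. Marumo, A. Takeda. Primitive heavy-ball dynamics achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex optimization. Preprint, 2024.

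[23] M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In Optimization Techniques, Springer, 1978.

[24] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[25] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1991.

[26] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

[27] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[28] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
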